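\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Compactly supported solutions of BBM-KP]{Smooth Compactly Supported Solutions of the BBM-KP Equations with an Even Power}
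\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the powers $p$ for which the BBM-KP equations (I and II) with nonlinearity $u^pu_x$ have the unique continuation property from the exterior of a bounded set. For every even $p\ge2$, every bounded time interval and every nonempty open subset of $\R^2$, we construct nonzero real $C^\infty$ solutions that stay compactly supported in that set during that interval. They can be arbitrarily small in any $C^k$ norm, or have arbitrarily large energy. A damping that vanishes on the set takes no energy from them during the interval. For odd $p$, we prove that a real weak solution in $L^2\cap L^{p+1}$ vanishes if it stays supported in a strip, of any width and direction. Thus the parity condition in the unique continuation theorem of Gallego, Gonzalez Martinez and Mu\~noz Grajales is necessary, while the condition on the size of the support is not.
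\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
This paper concerns the supports of real solutions of the generalized Benjamin-Bona-Mahony Kadomtsev-Petviashvili equations
\begin{equation}\label{eq}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}=0,\qquad (x,y)\in\R^2 .
\end{equation}
Here $p$ is a positive integer, and $\gamma=-1$ (BBM-KP-I) or $\gamma=1$ (BBM-KP-II). The Cauchy problem was studied by Bona, Liu and Tom \cite{BLT} and by Saut and Tzvetkov \cite{ST}.

One expects that a nonzero smooth solution of a semilinear dispersive equation cannot keep a compact support during a time interval. Bourgain \cite{Bou} proved this for a class of equations that includes the generalized KdV equations, and Panthee \cite{Pan} for KP-II. The linear part of \eqref{eq} has this property too, by the Paley-Wiener theorem. The familiar exceptions need either a degenerate dispersion, as for compactons \cite{RH}, or low regularity, as for the stationary step solutions of BBM \cite[Remark 3.2]{RZ}.

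For one-dimensional BBM equations, Rosier and Zhang \cite{RZ} proved unique continuation under sign conditions. Recently Capistrano-Filho, Gonzalez Martinez and Nascimento \cite{CGN} proved it for periodic $H^1$ solutions and every nonconstant polynomial flux, by showing that compactly supported solutions on the line vanish. So in one dimension the parity of $p$ plays no role.

For \eqref{eq} with $p=\gamma=1$, Mammeri \cite{Mam} used a method of Constantin \cite{Con} to show that a solution supported in $[-B,B]\times[C,D]$ vanishes if $D-C<\pi$. Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite[Section 2.2]{GGM} extended this to bounded distributional solutions, treated arbitrary squares when $\gamma=-1$, and observed that the proof covers every odd $p$. For the quadratic BBM-KP-II equation without the term $u_x$, Zhao and Yan \cite[Theorem 1.6]{ZY} obtained continuation from a vertical strip.

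\subsection{Setting of the Problem}
The motivation in \cite{GGM} comes from the damped equation
\begin{equation}\label{damped}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+a(x,y)u=0,
\end{equation}
where $a\ge0$ is allowed to vanish on a rectangle. Its energy satisfies
\[
E(t):=\frac12\int_{\R^2}(u^2+u_x^2)\,dxdy,\qquad E'(t)=-\int_{\R^2}au^2\,dxdy .
\]
The compactness-uniqueness approach to stabilization requires that a solution which loses no energy on $[0,T]$ be zero. In \cite[Section 5]{GGM} this unique continuation property is left open in two cases: for $p=2$ (problem $(\mathcal B)$), and for solutions supported in a strip (problem $(\mathcal C)$). We are led to the following question.
\begin{center}
\textit{For which powers and which sets must a confined solution of \eqref{eq} vanish?}
\end{center}
For bounded open sets and for strips, we show that the answer depends only on the parity of $p$.

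\subsection{Preliminaries and notation}
We write $z=(x,y)$ and $I=[-T,T]$, and we set
\[
\cL=(\partial_x-\partial_x^3)\partial_t+\partial_x^2+\gamma\partial_y^2,\qquad
F(u)=\frac{u^{p+1}}{p+1},\qquad
\omega(\xi,\eta)=\frac{\xi^2+\gamma\eta^2}{\xi(1+\xi^2)} .
\]
A \emph{weak solution} of \eqref{eq} is a solution of $\cL u+\partial_x^2F(u)=0$ in the sense of distributions. The \emph{spatial support} of a function on $I\times\R^2$ is the smallest closed $Z\subset\R^2$ such that the function vanishes outside $I\times Z$. The norm $\|\cdot\|_{C^k}$ is that of $C^k(I\times\R^2)$.

We shall work with a potential $\phi$ and the operator
\[
\cP(\phi)=\cL\phi+F(\phi_{xx}).
\]
If $\phi$ is smooth and compactly supported and $u=\phi_{xx}$, then $\partial_x^{-1}u_{yy}=\phi_{xyy}$, and the left side of \eqref{eq} is $\partial_x\cP(\phi)$. Hence $\cP(\phi)=0$ implies that $u$ is a classical solution. Since $\partial_x^{-1}u$ and $\partial_x^{-2}u$ are also smooth and compactly supported, such solutions belong to the spaces used for the Cauchy problem in \cite{BLT,GGM}.

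\subsection{Main Results}

\begin{theorem}[Even powers]\label{even}
Let $p\ge2$ be even, $\gamma=\pm1$ and $T>0$. Let $\Omega\subset\R^2$ be open, let $g\in C_c^\infty(\Omega)$ be real, and let $s,k\ge0$ be integers. For every sufficiently large $N$ there is a real $\phi\in C^\infty(I\times\R^2)$, whose spatial support is a compact subset of $\Omega$, such that $\cP(\phi)=0$. The solution $u=\phi_{xx}$ of \eqref{eq} satisfies
\begin{equation}\label{shape}
\|u-N^{-s}g\cos(Nx)\|_{C^j}\le CN^{j-s-1},\qquad 0\le j\le k,
\end{equation}
with $C$ independent of $N$. In particular, $u\ne0$ if $g\ne0$ and $N$ is large.
\end{theorem}

\begin{theorem}[Odd powers]\label{odd}
Let $p$ be odd, $\gamma=\pm1$ and $T>0$. Let $u\in (L^2\cap L^{p+1})((-T,T)\times\R^2)$ be a real weak solution of \eqref{eq}. If the spatial support of $u$ lies between two parallel lines, then $u=0$.
\end{theorem}

Theorem \ref{even} shows that the unique continuation property sought in problem $(\mathcal B)$ is false, even for small smooth solutions, small supports and long time intervals. The two theorems together settle the unique continuation question in problem $(\mathcal C)$ for every $p$. Theorem \ref{odd} also removes the condition $D-C<\pi$ from \cite{Mam,GGM}.

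\begin{corollary}\label{cor}
Let $p\ge2$ be even and $\gamma=\pm1$, and let $a\in L^\infty(\R^2)$ vanish on a nonempty open set. For every $T>0$, equation \eqref{damped} has smooth compactly supported solutions on $[0,T]$ with
\[
au\equiv0\qquad\text{and}\qquad E(t)=E(0)>0\quad\text{for }0\le t\le T .
\]
They can be chosen arbitrarily small in any given $C^k$ norm, or with arbitrarily large energy.
\end{corollary}

High frequencies travel slowly in equations of BBM type (see \cite{RZ}), so it is easy to find solutions that are almost compactly supported. The difficulty is to remove the tail exactly. We do so by repeating two operations.

First, we solve the linearized equation and cut off the result. This moves the error to a thin collar around the current support, where the solution is tiny. Second, we cancel the error by placing new waves in the collar. If $|\eta|\approx\sigma^{1/2}|\xi|^{3/2}$, then $|\omega|\approx\sigma$, while the group velocity $\nabla\omega$ tends to zero as $\xi\to\infty$. Wave packets can therefore oscillate in time at any prescribed rate without leaving the collar. For even $p$, the interaction of the wave vectors $(\xi,\eta)$ and $(p\xi,p\eta)$ produces a force with no spatial oscillation and with arbitrary amplitude and phase. A sum of such forces reproduces the Fourier series in time of the error.

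One step raises the frequency to the power $8/5$ and the error essentially to the power $5/3$. Since $5/3>8/5$, the limit is smooth.

Cancelling an error by interactions of faster waves is the principle of convex integration \cite{DS}. For dispersive equations it was used by Christ \cite{Chr}, and for KP equations by Radu \cite{Rad}, to construct rough solutions outside the uniqueness classes. Our first operation is a spatial analogue of Isett's gluing in time \cite{Ise}. The smoothing at each step goes back to Nash \cite{Nas}, and accumulating layers of ever faster waves appear in linear counterexamples to unique continuation \cite{Pli}. We know of no earlier smooth compactly supported solution of \eqref{eq}.

\subsection{Paper's outline}
Section \ref{sec:ucp} contains the proof of Theorem \ref{odd}, and shows that one cannot in general take $T=\infty$ in Theorem \ref{even}. The two operations described above are carried out in Section \ref{sec:corr}. We iterate them in Section \ref{sec:iter} to prove Theorem \ref{even} and Corollary \ref{cor}. Section \ref{sec:com} lists some open problems.

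\section{Unique Continuation Property}\label{sec:ucp}

\subsection{Odd powers}
As in \cite{Mam,GGM}, we use that $F\ge0$. We replace the exponential weights of those papers by low frequencies in $x$, in the spirit of the mass constraint for KP equations \cite{MST}.

\begin{proof}[\textbf{Proof of Theorem \ref{odd}}]
\emph{Case 1: the lines are not horizontal.} Then $u$ is supported in $|X|\le B$, where $X=x-\mu y$, for some $\mu$ and $B$. The moments $M_j=\int X^ju\,dx$ belong to $L^2((-T,T)\times\R)$. For $\theta\in C_c^\infty((-T,T)\times\R)$ we may use $X^j\theta(t,y)$ as a test function. The operator $\cL$ is formally symmetric, and
\begin{gather*}
\cL\theta=\gamma\theta_{yy},\qquad \cL(X\theta)=\gamma X\theta_{yy}+\theta_t-2\gamma\mu\theta_y,\\
\cL(X^2\theta)=\gamma X^2\theta_{yy}+X(2\theta_t-4\gamma\mu\theta_y)+2(1+\gamma\mu^2)\theta .
\end{gather*}
The first formula gives $\partial_y^2M_0=0$, so $M_0=0$. The second then gives $\partial_y^2M_1=0$, so $M_1=0$. The third now gives
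\[
\gamma\partial_y^2M_2=-2\int F(u)\,dx\le0 .
\]
For $0\le\zeta\in C_c^\infty(-T,T)$, the function $\gamma\int M_2\zeta\,dt$ is therefore concave and belongs to $L^2(\R)$, so it is zero. Hence $F(u)=0$.

\emph{Case 2: $u$ is supported in $|y|\le B$.} For $\zeta\in C_c^\infty(-T,T)$, let $U_\zeta(\xi,y)$ and $G_\zeta(\xi,y)$ be the Fourier transforms in $x$ of $\int u\zeta\,dt$ and $\int F(u)\zeta\,dt$. For almost every $\xi$ we have, as distributions in $y\in\R$,
\begin{equation}\label{ode}
\gamma\partial_y^2U_\zeta=i\xi(1+\xi^2)U_{\zeta'}+\xi^2(U_\zeta+G_\zeta).
\end{equation}
For $0<\varepsilon<1$ put
\[
e_\zeta(\varepsilon)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\|U_\zeta(\xi,\cdot)\|_{L^1}\,d\xi .
\]
By Plancherel's theorem, $e_\zeta(\varepsilon)=O(\varepsilon^{-1/2})$ for every $\zeta$. The support condition gives $\|U_\zeta\|_{L^1_y}\le4B^2\|\partial_y^2U_\zeta\|_{L^1_y}$, and $\|G_\zeta\|_{L^1_y}$ is bounded in $\xi$ because $F(u)\in L^1$. Thus \eqref{ode} yields
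\[
e_\zeta\le C_\zeta\big(\varepsilon e_{\zeta'}+\varepsilon^2e_\zeta+\varepsilon^2\big).
\]
Three applications of this inequality show that $e_\zeta=O(\varepsilon^2)$ for every $\zeta$.

Now integrate \eqref{ode} in $y$, divide by $\xi^2$ and average over $[\varepsilon,2\varepsilon]$. The left side contributes nothing, so
\[
\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\Big|\int G_\zeta(\xi,y)\,dy\Big|\,d\xi\le C\varepsilon^{-1}e_{\zeta'}+e_\zeta=O(\varepsilon).
\]
The inner integral is continuous in $\xi$. Letting $\varepsilon\to0$ gives $\int F(u)\zeta\,dzdt=0$ for every $\zeta$, and therefore $u=0$.
\end{proof}

\subsection{A bound on the time of confinement}
The next result is not needed for Theorem \ref{even}. It shows that, for BBM-KP-II and narrow sets, the time interval in that theorem must be bounded, and that long intervals force rapid oscillation in $x$.

\begin{proposition}\label{time}
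Let $p\ge2$ be even and $\gamma=1$. Let $\phi\in C^\infty(I\times\R^2)$ be a real solution of $\cP(\phi)=0$ with compact spatial support in $[x_0,x_0+\delta]\times\R$, where $\delta\le1/(p+2)$. Then $u=\phi_{xx}$ satisfies $T\|u(t)\|_{L^2}^2\le2\delta E(t)$ for all $t\in I$.
\end{proposition}

\begin{proof}
Put $h=\phi_{xt}$ and $G=u+F(u)+\phi_{yy}$. Then $u_t=h_x$ and $h_{xx}-h=G$. The energy $E$ is conserved. So is
\[
H=\int\Big(\frac{u^2}2+\frac{u^{p+2}}{(p+1)(p+2)}+\frac{\phi_{xy}^2}2\Big)dz,
\]
because $H'=\int Gh_x\,dz=0$. Integrating by parts and using $u_{xt}=h+G$, we find
\[
\frac{d}{dt}\,\frac12\int x(u^2+u_x^2)\,dz=-H-\int\phi_{xy}^2\,dz-\int uh\,dz .
\]
Now $h=-\frac12e^{-|x|}*_xG$. This convolution commutes with derivatives, and it has norm at most $\delta/2$ on each $L^r([x_0,x_0+\delta])$. Hence
\[
\Big|\int uh\,dz\Big|\le\frac\delta2\int\Big(u^2+\frac{u^{p+2}}{p+1}+\phi_{xy}^2\Big)dz\le\frac H2 .
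\]
So $\frac12\int x(u^2+u_x^2)\,dz$ decreases by at least $TH$ over $I$. It stays in an interval of length $\delta E$, whence $TH\le\delta E$.
\end{proof}

\section{Correction of the Error}\label{sec:corr}

From now on $p\ge2$ is even. We fix $\gamma$, $T$ and a number $L\ge1$, and we put
\[
q=p(p+1),\qquad d=24q+60,\qquad n=5d+1 .
\]
There are two parameters: an integer $K\ge2d$, and a real number $\lambda$ that is large in terms of $p,T,L,K$. Constants $C$ may depend on $p,T,L,K$ and on the order of the derivative being estimated, but not on $\lambda$. \emph{Exponents denoted by $c$ depend only on $p$; in particular they do not depend on $K$.} Both $C$ and $c$ may change from line to line.

For a smooth function $f$ on $I\times\R^2$, let
\[
\|f\|_k=\max_{l+|\alpha|\le k}\lambda^{-6l-n|\alpha|}\sup|\partial_t^l\partial_z^\alpha f| .
\]
We write $f\in S(M)$ if $\|f\|_k\le C_kM$ for every $k$. In each lemma, the constants in the conclusion depend on the given functions only through these $C_k$. Note that $S(M)S(M')\subset S(MM')$.

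For a compact set $Z\subset\R^2$, let $Z^{(j)}=\{z:\dist(z,Z)\le j/\lambda\}$. Mollifying an indicator function at a scale comparable to $1/\lambda$ gives a real cutoff $\chi(z)\in S(1)$ that equals $1$ on $Z^{(j)}$ and is supported in $Z^{(j+1)}$.

We also fix an extension operator of Seeley \cite{See}. This is a linear map $\cE:C^\infty(I)\to C_c^\infty(-T-1,T+1)$ that preserves real functions and satisfies $\cE f=f$ on $I$ and $\|\cE f\|_{C^l(\R)}\le C_l\|f\|_{C^l(I)}$ for all $l\ge0$. We apply it in the variable $t$. It commutes with $\partial_z$, and it preserves spatial supports and the bounds that define $S(M)$.

\subsection{Slow wave packets}
We call a phase $\Theta=\xi x+\eta y-\tau t$ \emph{admissible} if
\[
\lambda^{n+15}\le|\xi|\le\lambda^{8d},\qquad|\eta|\le\lambda^{8d},\qquad|\tau|\le\lambda^8 .
\]

\begin{lemma}\label{packet}
For each admissible $\Theta$ there are linear operators $W_\Theta$ and $\cA_\Theta$ that do not enlarge spatial supports and have the following properties for $b\in S(M)$, uniformly in $\Theta$.
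\begin{enumerate}
\item[(i)] $\partial_x^2W_\Theta b=e^{i\Theta}\cA_\Theta b$ and $\cA_\Theta b-b\in S(\lambda^{-7}M)$. If $b$ is constant on $I\times U$ with $U$ open, then $\cA_\Theta b=b$ there.
\item[(ii)] $|\partial_t^l\partial_z^\alpha W_\Theta b|\le CM\lambda^{8l+8d|\alpha|}$ for all $l,\alpha$.
\item[(iii)] If $\tau=\omega(\xi,\eta)$ and $b$ is independent of $t$, then $|\cL W_\Theta b|\le CM\lambda^{-2K}$.
\item[(iv)] For every $f\in S(M)$ there is $b\in S(M)$, with spatial support inside that of $f$, such that $|\cL W_\Theta b-e^{i\Theta}f|\le CM\lambda^{-2K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=i\xi(1+\xi^2)$ and $\theta=\omega(\xi,\eta)-\tau$. A direct computation gives
\[
e^{-i\Theta}\cL e^{i\Theta}=\beta(\partial_t+i\theta-\cD),
\]
where
\begin{align*}
-\beta\cD={}&\big((1+3\xi^2)\partial_x-3i\xi\partial_x^2-\partial_x^3\big)(\partial_t-i\tau)\\
&+2i\xi\partial_x+\partial_x^2+\gamma(2i\eta\partial_y+\partial_y^2).
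\end{align*}
We have $\lambda^{n+8}/|\xi|\le\lambda^{-7}$ and $|\eta|\le\lambda^{2n}\le\xi^2$. Hence $\cD$ maps $S(M)$ to $S(\lambda^{-7}M)$. For $t\in I$ set
\[
\cI f(t)=\int_0^{2T+1}e^{-i\theta t'}(\cE f)(t-t')\,dt' .
\]
Then $(\partial_t+i\theta)\cI f=f$. All derivatives of $\cI f$ fall on $\cE f$, so $\cI$ preserves $S(M)$ uniformly in $\theta\in\R$. Define
\[
\cR=\sum_{\nu=0}^K(\cI\cD)^\nu,\qquad W_\Theta b=-\xi^{-2}e^{i\Theta}\cR b,\qquad \cA_\Theta=\Big(1+\frac{\partial_x}{i\xi}\Big)^2\cR .
\]
These operators are local in $z$, and $\cD$ annihilates constants. Properties (i) and (ii) follow.

Summing a telescoping series, we get
\[
\cL W_\Theta b=-\beta\xi^{-2}e^{i\Theta}\big((\partial_t+i\theta)b-\cD(\cI\cD)^Kb\big).
\]
The second term contributes at most $CM\lambda^{8d-7K}\le CM\lambda^{-2K}$. This proves (iii). For (iv), take $b=-\xi^2\beta^{-1}\cI f$.
\end{proof}

\subsection{Producing a prescribed force}
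The next lemma is the main step. Its waves are supported close to the force that they produce.

\begin{lemma}\label{force}
Let $0<\rho\le1$, and let $f\in S(\rho^{p+1})$ be real, with spatial support in a compact set $Z$. There is a real smooth $\Phi$, with spatial support in $Z^{(2)}$, such that for all $l,\alpha$
\[
|\partial_t^l\partial_z^\alpha\Phi|\le C\rho\lambda^{c+8l+8d|\alpha|},\qquad
|\cP(\Phi)-f|\le C\lambda^c\big(\rho^{2p+1}+\lambda^{-2K}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the phases.} Let $J=\lfloor\lambda^7\rfloor$. There are integers $1\le m_j\le(2J+1)^q$, $1\le j\le J$, such that
\begin{equation}\label{sidon}
\sum_j\ell_jm_j\ne0\qquad\text{for all }\ell\in\Z^J\text{ with }0<\sum_j|\ell_j|\le q .
\end{equation}
Indeed, there are fewer than $(2J+1)^q$ such vectors $\ell$. Choose the $m_j$ one after another. Each $\ell$ whose last nonzero entry is $\ell_j$ excludes at most one value of $m_j$.

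Put $\xi_j=\lambda^{n+15}m_j\le\lambda^{n+15+8q}$ for $j\le J$, and $\sigma_j=\pi(j-\frac12)/(T+1)$ for all $j\ge1$. We have the identity
\[
p\,\omega(\xi,\eta)-\omega(p\xi,p\eta)=\kappa(\xi)(\xi^2+\gamma\eta^2),\qquad
\kappa(\xi)=\frac{p(p^2-1)\xi}{(1+\xi^2)(1+p^2\xi^2)} .
\]
Since $\kappa(\xi_j)$ is comparable to $\xi_j^{-3}$, for large $\lambda$ we can define $\eta_j>0$ by
\[
\eta_j^2=\sigma_j/\kappa(\xi_j)-\gamma\xi_j^2 .
\]
The phases
\[
\Theta_j=\xi_jx+\eta_jy-\omega(\xi_j,\eta_j)t,\qquad
\Theta_j'=p\xi_jx+p\eta_jy-\omega(p\xi_j,p\eta_j)t
\]
then satisfy
\begin{equation}\label{beat}
\Theta_j'-p\Theta_j=\gamma\sigma_jt .
\end{equation}
Their time frequencies are $O(\sigma_j)=O(\lambda^7)$. By the choice of $d$,
\[
\xi_j+\eta_j\le C\sigma_j^{1/2}\xi_j^{3/2}\le C\lambda^{\frac72+\frac32(n+15+8q)}=C\lambda^{8d-\frac52}.
\]
Hence a sum of at most $p+1$ of the phases $\pm\Theta_j,\pm\Theta_j'$ is admissible whenever its $x$-frequency, an integer multiple of $\lambda^{n+15}$, is not zero.

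\emph{Step 2: the amplitudes.} The functions $e^{\pm i\sigma_jt}$, $j\ge1$, form an orthogonal basis of $L^2(-T-1,T+1)$. So a real $h\in S(M)$ can be written on $I$ as
\[
h=2\re\sum_{j\ge1}e^{i\gamma\sigma_jt}h_j(z),\qquad h_j=\frac1{2T+2}\int e^{-i\gamma\sigma_jt}\,\cE h\,dt .
\]
Integration by parts shows that $h_j\in S\big(M(1+j\lambda^{-6})^{-r}\big)$ for every $r$, uniformly in $j$. Define
\[
\cT h=2\re\sum_{j\le J}e^{i\gamma\sigma_jt}\cA_{\Theta_j'}h_j .
\]
We claim that $h-\cT h\in S(M/\lambda)$. A time derivative of $e^{i\gamma\sigma_jt}$ costs at most $C\lambda^6(1+j\lambda^{-6})$. Taking $r=k+8$ and using Lemma \ref{packet}(i), we obtain
\[
\|h-\cT h\|_k\le CM\Big(\lambda^{-7}\sum_{j\le J}(1+j\lambda^{-6})^{-8}+\sum_{j>J}(1+j\lambda^{-6})^{-8}\Big)\le\frac{CM}\lambda,
\]
as claimed.

From now on let $h=\sum_{\nu=0}^{2K-1}(1-\cT)^\nu f$. This function is real, lies in $S(\rho^{p+1})$, has spatial support in $Z$, and satisfies
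\begin{equation}\label{neumann}
|\cT h-f|=|(1-\cT)^{2K}f|\le C\lambda^{-2K}.
\end{equation}
Let $\chi$ be a cutoff equal to $1$ on $Z^{(1)}$ and supported in $Z^{(2)}$, and set
\[
\Phi_1=2\re\sum_{j\le J}\Big(W_{\Theta_j}(\rho\chi)+W_{\Theta_j'}(\rho^{-p}h_j)\Big).
\]
By Lemma \ref{packet}, $|\cL\Phi_1|\le C\lambda^{7-2K}$ and
\[
w:=\partial_x^2\Phi_1=2\re\sum_{j\le J}\big(A_je^{i\Theta_j}+B_je^{i\Theta_j'}\big),
\]
where $A_j=\rho\cA_{\Theta_j}\chi$ and $B_j=\rho^{-p}\cA_{\Theta_j'}h_j$ belong to $S(\rho)$. Moreover, $A_j=\rho$ on the support of $B_j$.

\emph{Step 3: the interactions.} Expand $w^{p+1}$ into $(4J)^{p+1}$ monomials. Each has an amplitude in $S(\rho^{p+1})$ and a phase $\sum_j(a_j\Theta_j+b_j\Theta_j')$, with integers $a_j,b_j$. The number $\sum_j(|a_j|+|b_j|)$ is at most $p+1$ and has the parity of $p+1$. Since $p$ is even, it is not zero.

By \eqref{sidon}, the $x$-frequency $\sum_j(a_j+pb_j)\xi_j$ vanishes only if $a_j=-pb_j$ for all $j$. In that case
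\[
0<(p+1)\sum_j|b_j|\le p+1 .
\]
So there is a single index $j$ with $(a_j,b_j)=\pm(-p,1)$, and it accounts for all $p+1$ factors. Each such monomial occurs $p+1$ times. By \eqref{beat}, their total contribution to $F(w)$ is
\[
2\re\sum_{j\le J}\overline{A_j}^{\,p}B_je^{i\gamma\sigma_jt}=\cT h .
\]

All other monomials have admissible phases. Apply Lemma \ref{packet}(iv) to each of them, sum, and take the real part. This gives a real $\Phi_2$, with spatial support in $Z^{(2)}$, such that
\[
|\cL\Phi_2+F(w)-\cT h|\le C\lambda^{c-2K},\qquad
|\partial_t^l\partial_z^\alpha\Phi_2|\le C\rho^{p+1}\lambda^{c+8l+8d|\alpha|}.
\]
Let $\Phi=\Phi_1+\Phi_2$. Its derivatives obey the stated bounds by Lemma \ref{packet}(ii). Since $|w|\le C\rho\lambda^7$, we have
\[
|F(w+\partial_x^2\Phi_2)-F(w)|\le C\lambda^c\rho^{2p+1}.
\]
Together with \eqref{neumann} and the bound on $\cL\Phi_1$, this proves the lemma.
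\end{proof}

\subsection{Moving the error to a collar}
The waves of Lemma \ref{force} are much larger than the force they produce. We can therefore use them only where the background is very small. The next lemma moves the error to such a region.

\begin{lemma}\label{move}
Let $V\in S(1)$ and $R\in S(M)$ be real, with spatial supports in a compact set $Z\subset\{|z|\le L+1\}$. There are real $\Psi,f\in S(\lambda^cM)$ such that
\[
\cL\Psi+V\Psi_{xx}+R+f=0 .
\]
The spatial support of $\Psi$ lies in $Z^{(4)}$, and that of $f$ lies in $\{3\le\lambda\dist(z,Z)\le4\}$.
\end{lemma}

\begin{proof}
Extend $V$ and $R$ in time by $\cE$. Consider functions $G\in C^\infty((-\infty,T];H^\infty(\R^2))$ that vanish for $t\le-T-1$, and set
\begin{gather*}
\Gamma G(t)=\int_0^{2T+1}e^{-it'\omega(D)}\partial_x(1-\partial_x^2)^{-1}G(t-t')\,dt',\\
e_k(G)(t)=\sum_{l+|\alpha|\le k}\lambda^{-6l-n|\alpha|}\|\partial_t^l\partial_z^\alpha G(t)\|_{L^2}.
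\end{gather*}
The Fourier multiplier in the integral has modulus at most $1$, and it preserves real functions because $\omega$ is odd. Taking Fourier transforms shows that $\cL\Gamma G=\partial_x^2G$. Since $\Gamma$ commutes with $\partial_t$ and $\partial_z$,
\[
e_k(\Gamma G)(t)\le\int_{-T-1}^te_k(G)\,dt',\qquad e_k(VG)\le Ce_k(G),\qquad e_k(R)\le CM .
\]
Hence the $\nu$-th term of the series $v=-\sum_{\nu\ge0}(-\Gamma V)^\nu\Gamma R$ has $e_k\le C^{\nu+1}M/\nu!$. The series converges, and Sobolev's inequality gives
\[
v\in S(\lambda^{2n}M),\qquad \cL v+\partial_x^2(Vv+R)=0 .
\]

Next we construct a potential for $v$. Let $\psi_0=\int_0^x(x-x')v(t,x',y)\,dx'$. Then $\partial_x^2(\cL\psi_0+Vv+R)=0$, so
\[
\cL\psi_0+Vv+R=r_0(t,y)+xr_1(t,y).
\]
Let $Y$ denote double integration in $y$ from $0$, and put
\[
\psi_1=\gamma Yr_1,\qquad\psi_2=\gamma Y(r_0-\partial_t\psi_1),\qquad\psi=\psi_0-x\psi_1-\psi_2 .
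\]
Then $\cL(x\psi_1+\psi_2)=r_0+xr_1$ and $\psi_{xx}=v$. Therefore $\cL\psi+V\psi_{xx}+R=0$.

We obtained $\psi$ by a fixed number of differentiations and integrations. So it satisfies the bounds of $S(\lambda^cM)$ on the square $|x|,|y|\le L+2$. Let $\chi$ be a cutoff equal to $1$ on $Z^{(3)}$ and supported in $Z^{(4)}$. The functions $\Psi=\chi\psi$ and $f=\chi\cL\psi-\cL(\chi\psi)$ have the required properties.
\end{proof}

\section{Compactly Supported Solutions}\label{sec:iter}

\begin{definition}
A real, compactly supported $\phi\in C^\infty(I\times\R^2)$ is a \emph{$(\lambda,K)$-approximate solution} if
\[
|\cP(\phi)|\le\lambda^{-K}\qquad\text{and}\qquad|\partial_t^l\partial_z^\alpha\phi|\le\lambda^{1+5l+5d|\alpha|}\quad\text{for }l+|\alpha|\le2K .
\]
\end{definition}

\begin{proposition}\label{step}
There is $K_0=K_0(p)$ with the following property. For each $K\ge K_0$ there is $\Lambda(K)$, depending also on $p,T,L$, such that the following holds for $\lambda\ge\Lambda(K)$. Let $\phi$ be a $(\lambda,K)$-approximate solution with $|\phi_{xx}|\le L$ and spatial support $Z\subset\{|z|\le L\}$. Then there is a $(\lambda^{8/5},K+1)$-approximate solution $\phi'$, with spatial support in $Z^{(7)}$, such that
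\begin{equation}\label{increment}
\|\phi'-\phi\|_{C^k}\le\lambda^{8dk-K/(2p+2)},\qquad0\le k\le K .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} Fix a real $\varphi\in C_c^\infty(\R^3)$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,K$. Let $\tilde\phi$ be the convolution of $\cE\phi$ with $\lambda^{6+2n}\varphi(\lambda^6t,\lambda^nz)$, and let $\tilde u=\tilde\phi_{xx}$. Their spatial supports lie in $\tilde Z=Z^{(1)}$. Putting derivatives on the kernel shows that
\[
\tilde\phi\in S(\lambda),\qquad\tilde u\in S(1),\qquad R:=\cP(\tilde\phi)\in S(\lambda^c),
\]
with constants independent of $\phi$.

In each variable, the smoothing scale is $\lambda$ times smaller than the scale on which $\phi$ is assumed to vary. Taylor's formula of order $K$ therefore gives
\begin{equation}\label{moll}
\|\tilde\phi-\phi\|_{C^k}\le C\lambda^{1+5dk-K},\qquad0\le k\le K .
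\end{equation}
The case $k=4$ implies $\|R\|_0\le C\lambda^{c-K}$.

The norms $\|\cdot\|_k$ are the usual $C^k$ norms in the variables $(\lambda^6t,\lambda^nz)$. These variables range over a union of cubes of side $2T$. The interpolation inequality on such a cube yields
\[
\|R\|_k\le C\|R\|_0^{1-1/K}\|R\|_{kK}^{1/K}\le C\lambda^{c+1-K}
\]
for every $k$. After increasing $c$, we have $R\in S(\lambda^{c-K})$.

\emph{Step 2: correction.} Apply Lemma \ref{move} on $\tilde Z$ with $V=\tilde u^p$. It gives $\Psi,f\in S(\rho^{p+1})$, where
\[
\rho=\lambda^{(c_1-K)/(p+1)}
\]
and $c_1$ depends only on $p$. If $K_0\ge c_1$, then $\rho\le1$, and Lemma \ref{force} provides $\Phi$. The spatial support of $\Phi$ lies in $\{1\le\lambda\dist(z,\tilde Z)\le6\}$, where $\tilde u=0$.

Let $\phi'=\tilde\phi+\Psi+\Phi$. Its spatial support lies in $Z^{(7)}$, and
\begin{align*}
\cP(\phi')={}&\cP(\Phi)-f\\
&+\big[F(\tilde u+\Psi_{xx}+\Phi_{xx})-F(\tilde u)-\tilde u^p\Psi_{xx}-F(\Phi_{xx})\big].
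\end{align*}
Outside the support of $\Phi$, the bracket is at least quadratic in $\Psi_{xx}$, so it is $O(\lambda^c\rho^{2p+2})$. On the support of $\Phi$, it equals $F(\Psi_{xx}+\Phi_{xx})-F(\Phi_{xx})=O(\lambda^c\rho^{2p+1})$. Now $\frac53\le\frac{2p+1}{p+1}<2$. Using also \eqref{moll}, we obtain for $0\le k\le K$
\[
|\cP(\phi')|\le C\lambda^{c_2-5K/3},\qquad\|\phi'-\phi\|_{C^k}\le C\lambda^{c_2+8dk-K/(p+1)},
\]
and for all $l,\alpha$
\[
|\partial_t^l\partial_z^\alpha\phi'|\le C\big(\lambda+\lambda^{c_2-K/(p+1)}\big)\lambda^{8l+8d|\alpha|}.
\]
Here $c_2$ depends only on $p$.

Take $K_0\ge\max\{2d,\,c_1,\,15(c_2+3),\,(2p+2)(c_2+1)\}$, and then take $\lambda$ large enough to absorb the constants. The three estimates give $|\cP(\phi')|\le\lambda^{-\frac85(K+1)}$, inequality \eqref{increment}, and
\[
|\partial_t^l\partial_z^\alpha\phi'|\le\lambda^{\frac85(1+5l+5d|\alpha|)},\qquad l+|\alpha|\le2K+2 .\qedhere
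\]
\end{proof}

To start the iteration we use an expansion that contains only odd harmonics.

\begin{lemma}\label{start}
Let $g$ and $s$ be as in Theorem \ref{even}, and let $K\ge s$. For all large $N$ there is an $(N,K)$-approximate solution $\phi$, with spatial support in $\supp g$, such that
\[
\|\phi_{xx}-N^{-s}g\cos(Nx)\|_{C^j}\le C_jN^{j-s-1}\qquad\text{for all }j\ge0,
\]
with $C_j$ independent of $N$.
\end{lemma}

\begin{proof}
Let $\cO$ be the space of real finite sums $\sum_{\ell\text{ odd}}b_\ell e^{i\ell Nx}$. Here each $b_\ell$ is a polynomial in $1/N$ whose coefficients are smooth functions on $I\times\R^2$ with spatial support in $\supp g$. This space is preserved by $\partial_t$, $\partial_y$ and $N^{-1}\partial_x$. Since $p+1$ is odd, it is also closed under products of $p+1$ elements.

We show that for every $r\ge s$ there is
\[
\phi\in-N^{-s-2}g\cos(Nx)+N^{-s-3}\cO\qquad\text{with}\qquad\cP(\phi)\in N^{-r}\cO .
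\]
For $r=s$ the leading term suffices, because it is independent of $t$. Suppose that $\cP(\phi)=N^{-r}\sum b_\ell e^{i\ell Nx}$, and let
\[
\psi=N^{-r-3}\sum_\ell i\ell^{-3}e^{i\ell Nx}\int_0^tb_\ell\,dt'\in N^{-r-3}\cO .
\]
Then $\cP(\phi)-\psi_{xxxt}\in N^{-r-1}\cO$. All other terms of $\cP(\phi+\psi)$ also lie in $N^{-r-1}\cO$, which completes the induction. Taking $r=K+1$ and $N$ large proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{even}}]
Choose $L\ge\sup|g|+2$ with $\supp g\subset\{|z|\le L-1\}$. Choose an integer $K_1\ge K_0$ with
\[
K_1\ge(2p+2)\big(8d(k+2)+s+1\big).
\]
Let $N\ge\Lambda(K_1)$ be large, and let $\phi_1$ be the $(N,K_1)$-approximate solution of Lemma \ref{start}. Put $\lambda_1=N$ and $\lambda_{\nu+1}=\lambda_\nu^{8/5}$, and define
\[
K_{\nu+1}=\begin{cases}K_\nu+1&\text{if }\lambda_{\nu+1}\ge\Lambda(K_\nu+1),\\ K_\nu&\text{otherwise.}\end{cases}
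\]
Then $\lambda_\nu\ge\Lambda(K_\nu)$ for all $\nu$, and $K_\nu\to\infty$ because $\lambda_\nu\to\infty$.

A $(\lambda,K+1)$-approximate solution is also a $(\lambda,K)$-approximate solution. So Proposition \ref{step} produces, one after another, $(\lambda_\nu,K_\nu)$-approximate solutions $\phi_\nu$ with
\[
\|\phi_{\nu+1}-\phi_\nu\|_{C^{k+2}}\le\lambda_\nu^{-s-1}.
\]
Its hypotheses persist at every step. Indeed, for large $N$ we have $\|\phi_\nu-\phi_1\|_{C^{k+2}}\le2N^{-s-1}$, so $|\partial_x^2\phi_\nu|\le L$. Also, all spatial supports lie within distance $\sum7/\lambda_\nu\le14/N$ of $\supp g$. For large $N$ they thus lie in a fixed compact subset of $\Omega\cap\{|z|\le L\}$.

Since $K_\nu\to\infty$, inequality \eqref{increment} shows that for every $j$ we have $\|\phi_{\nu+1}-\phi_\nu\|_{C^j}\le\lambda_\nu^{-1}$ once $\nu$ is large. Hence $\phi_\nu$ converges in $C^\infty(I\times\R^2)$ to a function $\phi$, and $\cP(\phi)=0$. Finally, \eqref{shape} follows from Lemma \ref{start} and $\|\phi-\phi_1\|_{C^{k+2}}\le2N^{-s-1}$.
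\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Apply Theorem \ref{even} with $g\ne0$ in an open set on which $a=0$. Then $au=0$, so $u$ solves \eqref{damped} and its energy is constant. With $s=k+1$, estimate \eqref{shape} gives $\|u\|_{C^k}=O(1/N)$. With $s=0$ and $k=1$, it gives $E(0)/N^2\to\frac14\|g\|_{L^2}^2$ as $N\to\infty$.
\end{proof}

\section{Further Comments}\label{sec:com}

For odd $p$, a solution that is confined to a strip must satisfy $\int u^{p+1}\,dz=0$, and so it vanishes. For even $p$, fast waves can produce a mean flux of either sign, and smooth confined solutions exist. Consequently, for $p=2$ no stabilization argument can rest on unique continuation over a bounded time interval if the damping vanishes on an open set. Our solutions depend on $T$, so they do not decide whether the energy of a fixed solution of \eqref{damped} tends to zero.

We close with three questions that we have not answered.

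\begin{enumerate}
\item[$(\mathcal A)$] \emph{Unbounded time intervals.} For even $p$, can a nonzero smooth solution stay in a fixed compact set for all $t\in\R$? Proposition \ref{time} excludes such solutions of $\cP(\phi)=0$ only for $\gamma=1$ and narrow sets.

\item[$(\mathcal B)$] \emph{Local continuation for odd powers.} Theorem \ref{odd} uses vanishing on both sides of a strip. Can a nonzero smooth solution of finite energy, with $p=1$, vanish on a half-plane or on a disc during a time interval?

\item[$(\mathcal C)$] \emph{Gevrey regularity.} We did not track the growth of $\Lambda(K)$, so we obtain nothing beyond $C^\infty$. For even $p$, which Gevrey classes, if any, contain nonzero compactly supported solutions?
\end{enumerate}

\end{document}
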